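# A Superlinear Lower Bound on the Number of Examples Needed for Efficient Statistical Learning of 2-Term DNF

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a statistical query algorithm making polynomially many queries needs sample size more than $n^{1.01}/\epsilon$ to learn 2-term DNF formulae over $n$ variables to accuracy $\epsilon$ under arbitrary distributions. The bound is unconditional, the examples are noiseless, and the hypothesis may be any function. The same bound holds for low-degree tests. Exhaustive search needs only $O(n/\epsilon)$ examples, so the gap between efficient and inefficient learning is already polynomial for two terms. Ehrenfeucht, Haussler, Kearns and Valiant asked whether $k$-term DNF can be learned efficiently from the optimal number of examples. For statistical query algorithms, the answer is no for every $k \geq 2$.

## 1 Introduction

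A learner in the model of [V84] sees labeled examples from an unknown distribution and must predict the labels of new ones. It was shown in [EHKV89] that learning a class $C$ takes $\Omega(\frac{1}{\epsilon}\ln\frac{1}{\delta} + \frac{\mathrm{VCdim}(C)}{\epsilon})$ examples. That paper names five classes that are learnable in polynomial time, and asks whether polynomial time is compatible with this sample size.

For four of them it is. The majority vote of [H16] settles decision lists, half-spaces and axis-parallel rectangles, and the conversion of mistake bounds in [L89] settles $l$-term $k$DNF. The fifth class is $k$-term DNF for fixed $k$. Its dimension is $\Theta(n)$, but finding a consistent formula is NP-hard for $k \geq 2$. The efficient algorithm of [PV88] avoids that problem by using $k$CNF hypotheses, at a cost of $O(n^k/\epsilon)$ examples. The question is whether extra examples are really the price of efficiency.

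Gaps of this kind are known, under complexity assumptions, for specially constructed classes [DGR99] [BKST25] and for agnostic learning of half-spaces over sparse vectors [DLS13]. The closest work on DNF is [DV21], following [DS16]. It assumes local pseudorandom generators and gives, for each $s$, a constant $k$ for which $n^s$ examples do not suffice (see [JMSTV26, Lemma D.3] for this form). The reduction writes a predicate of a few entries of a secret table as a DNF, with one term per satisfying assignment. Four terms express the parity of three entries, for which statistical algorithms need about $n^{3/2}$ examples [FPV15]. Two terms express the parity of two entries, which is easy to learn from linearly many. The NP-hardness results for two terms [PV88] [GS19] restrict the form of the hypothesis.

In this paper we show that two terms already force a polynomial gap, both for statistical query algorithms [K98] [FGRVX17] and for low-degree tests [H18] [BBHLS21]. To our knowledge, no superlinear bound for two terms was known in either model.

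There is a natural reason to expect the opposite. If examples falsify a term through only a few variables, the target appears as a rank-one perturbation of an $n \times n$ covariance matrix. About $n$ examples should reveal such a perturbation. We escape this by letting an example, on rare occasions, falsify a term through very many variables at once. A fixed configuration of colored lines in a finite plane then weakens the signal by a constant factor. Tensor powers turn that factor into a power of $n$.

The result has two limitations. First, it concerns two restricted models of computation. The same statement for all polynomial-time algorithms would imply $\mathrm{P} \neq \mathrm{NP}$, and we do not derive it from a standard hardness assumption. Second, we do not claim that the exponent $1.01$ is best possible.

Section 2 defines the two models, and Section 3 proves the lower bound for both. Section 4 draws consequences for several concept classes, and Section 5 lists open problems.

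## 2 Definitions and Notation

A *term* is a conjunction of literals over $n$ Boolean variables, and a *$k$-term DNF* is a disjunction of at most $k$ terms. It is *monotone* if no variable is negated, and *read-once* if no variable occurs twice. A target $c$ and a distribution on $\{0,1\}^n$ define a distribution $D$ on *examples* $(z, c(z))$. The *error* of a hypothesis $h : \{0,1\}^n \to \{0,1\}$ is $\mathbf{Pr}_{(z,b) \in D}(h(z) \neq b)$.

A *query* is a function $\phi$ from examples to $[0,1]$. Let $p = \mathbf{E}_D(\phi)$. A number $p'$ is a *legal answer at sample size $m$* if

$$|p' - p| \leq \max\left(\frac{1}{m}, \sqrt{\frac{p(1-p)}{m}}\right).$$

Up to a constant factor, this is the accuracy with which $m$ examples estimate a probability. An oracle that gives legal answers is called $\mathrm{VSTAT}(m)$ in [FGRVX17].

A *statistical algorithm with sample size $m$* asks queries adaptively, possibly at random, and outputs a hypothesis. It *learns* $C$ if its error is at most $\epsilon$ with probability at least $\frac{1}{2}$, for every target in $C$, every distribution and every legal oracle. We call it *efficient* if it asks a number of queries polynomial in $n$. Its other computation is unrestricted.

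A *test of degree $d$* on $m$ examples is a sum of real functions, each depending on at most $d$ of the examples. Every polynomial of degree $d$ in the bits of the sample is such a test.

Elements of finite sets are drawn uniformly and independently unless we say otherwise. All $o(1)$ terms refer to $n \to \infty$ and are uniform in $\epsilon$.

## 3 The Lower Bound

**Theorem 1** *Let $n$ be sufficiently large and $0 < \epsilon \leq \frac{1}{8}$. Let $A$ be a statistical algorithm that asks at most $2^{n^{1/7000}}$ queries and has sample size*

$$m \leq \frac{n^{1.01}}{\epsilon}.$$

*Then there are a monotone read-once 2-term DNF over $n$ variables, a distribution and a legal oracle for which $A$ achieves error at most $\epsilon$ with probability $o(1)$.*

**Proof:** We first construct a family of sets (Lemma 2) and use it to define random targets and distributions (Lemma 3). We then show that two such distributions are almost uncorrelated (Lemma 4), so that any one query is informative about very few of them (Lemma 5).

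**Lemma 2** *Let $N \geq 1$ and $\beta = 24^{-N}$. There are a finite set $W$, a set $\Omega$ of size $2^{32N}$, nonempty sets $S(x) \subseteq \Omega$ for $x \in W$, and a symmetric function $\Psi : W \times W \to [-1,1]$ with the following properties.*

*(i) $\Psi(x,u) = 1$ whenever $S(x) \cap S(u) \neq \emptyset$.*

*(ii) For every $u$, $\mathbf{Pr}_x(S(x) \cap S(u) \neq \emptyset) \geq \beta$ and $\mathbf{E}_x(\Psi(x,u)) = 0$.*

*(iii) The function $\kappa(u,u') = \mathbf{E}_x(\Psi(x,u)\Psi(x,u'))$ satisfies*

$$\max_{u,u'} |\kappa(u,u')| \leq 2^{N/8}\beta \qquad \text{and} \qquad \mathbf{E}_{u,u'}(\kappa(u,u')^2) \leq 2^{-2N/3}\,\frac{\beta^2}{|\Omega|}.$$

The factor $2^{-2N/3}$ is what makes the final bound superlinear. We show in the appendix that no such factor is possible when the intersections have bounded size.

**Proof:** First take $N = 1$. Put $K = 2^{14}$ and $q = 16$. A *line* is a set of points $a = (a_1,a_2) \in \mathbb{Z}_K^2$ obtained by fixing the value of $a_1$, of $a_2$, or of $a_1 + a_2$. There are three *directions*, each with $K$ lines. Two lines of different directions cross in exactly one point.

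Let $W$ consist of all pairs $x = (\ell, g)$, where $\ell$ is a line and $g : \ell \to \{1,\ldots,q\}$ is a coloring of its points. Let

$$\Omega = \mathbb{Z}_K^2 \times \{1,\ldots,q\}, \qquad S(\ell,g) = \{(a, g(a)) : a \in \ell\}.$$

Then $|\Omega| = 2^{32}$. For $x = (\ell,g)$ and $u = (\ell',g')$ define

$$\Psi(x,u) = \begin{cases} 1 & \text{if } \ell, \ell' \text{ cross at } a \text{ and } g(a) = g'(a), \\ -\frac{1}{q-1} & \text{if } \ell, \ell' \text{ cross at } a \text{ and } g(a) \neq g'(a), \\ 1 & \text{if } \ell = \ell', \\ -\frac{1}{K-1} & \text{if } \ell, \ell' \text{ are distinct and parallel.} \end{cases}$$

Property (i) is immediate.

Fix $u$. With probability $\frac{2}{3}$ the lines cross, and the colors then agree with probability $\frac{1}{q}$. So the sets meet with probability at least $\frac{2}{3q} = \frac{1}{24}$. Given that the lines cross, $\Psi$ has mean $0$ and mean square $\frac{1}{q-1}$. Given that they have the same direction, it has mean $0$ and mean square $\frac{1}{K-1}$. This proves (ii). By the Cauchy-Schwarz inequality it also gives

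$$|\kappa(u,u')| \leq \frac{2}{3(q-1)} + \frac{1}{3(K-1)} < 0.045 < \frac{2^{1/8}}{24}.$$

For the second part of (iii), consider the self-adjoint operator $(Tf)(x) = \mathbf{E}_u(\Psi(x,u)f(u))$. The kernel of $T^2$ is $\kappa$. Hence $\mathbf{E}(\kappa^2)$ is the sum of the fourth powers of the eigenvalues of $T$, which we now compute.

Let $f_1,\ldots,f_{q-1}$ be an orthonormal basis of the real functions of mean zero on the colors. Then $\sum_i f_i(r)f_i(r')$ equals $q-1$ if $r = r'$, and $-1$ otherwise. Let $e_1,\ldots,e_{K-1}$ be such a basis on $\mathbb{Z}_K$, which indexes the lines of each direction. For a point $a$ and a direction $d$, set

$$F_{a,i,d}(\ell,g) = \sqrt{3K}\, f_i(g(a)) \quad \text{if } \ell \text{ is the line of direction } d \text{ through } a,$$

$$G_{j,d}(\ell,g) = \sqrt{3}\, e_j(\ell) \quad \text{if } \ell \text{ has direction } d,$$

and let both be $0$ otherwise. The colors of distinct points are independent, so these functions together form an orthonormal system on $W$. Checking the four cases in the definition of $\Psi$ shows that

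$$\Psi(x,u) = \frac{1}{3K(q-1)} \sum_{a,i} \sum_{d \neq d'} F_{a,i,d}(x) F_{a,i,d'}(u) + \frac{1}{3(K-1)} \sum_{j,d} G_{j,d}(x) G_{j,d}(u).$$

Each of the $K^2(q-1)$ pairs $(a,i)$ contributes a multiple of the $3 \times 3$ matrix with zeros on the diagonal and ones elsewhere. That matrix has eigenvalues $2, -1, -1$, whose fourth powers sum to $18$. The second sum contributes the eigenvalue $\frac{1}{3(K-1)}$ with multiplicity $3(K-1)$. Therefore

$$\mathbf{E}(\kappa^2) = \frac{2}{9K^2(q-1)^3} + \frac{1}{27(K-1)^3},$$

and

$$|\Omega|\,\mathbf{E}(\kappa^2) = \frac{32}{30375} + \frac{2^{32}}{27 \cdot 16383^3} < 0.00109 < \frac{2^{-2/3}}{24^2}.$$

This proves the lemma for $N = 1$.

For general $N$, replace $W$ and $\Omega$ by their $N$th Cartesian powers, and put

$$S(x^1,\ldots,x^N) = S(x^1) \times \cdots \times S(x^N), \qquad \Psi(x,u) = \prod_{j=1}^{N} \Psi(x^j,u^j).$$

Two product sets meet exactly when all their factors meet, so (i) is preserved. Every quantity in (ii) and (iii) is a product over the $N$ coordinates. $\square$

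We now define the learning problem. Let $N$ be the largest integer with $2^{65N+1} \leq n$, and set

$$M = 2^{33N}, \qquad \lambda = 50N, \qquad \rho = \frac{\lambda}{\beta M} < 1.$$

We use $2M|\Omega| = 2^{65N+1}$ variables $z_{v,\omega}$, for $1 \leq v \leq 2M$ and $\omega \in \Omega$. Any remaining variables are always $0$. Each *key* $\vec{u} \in W^{2M}$ defines a monotone read-once target

$$c_{\vec{u}} = \Big(\bigwedge_{v \leq M}\ \bigwedge_{\omega \in S(u_v)} z_{v,\omega}\Big) \vee \Big(\bigwedge_{v > M}\ \bigwedge_{\omega \in S(u_v)} z_{v,\omega}\Big).$$

Introduce a blank symbol $\perp$, with $S(\perp) = \emptyset$ and $\Psi(\perp,u) = 0$. Let $P$ be the distribution of $\vec{x} = (x_1,\ldots,x_{2M})$ in which each $x_v$ is independently uniform on $W$ with probability $\rho$, and blank otherwise. Define the point $z(\vec{x})$ by setting $z_{v,\omega} = 0$ exactly when $\omega \in S(x_v)$.

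Call $v$ a *hit* if $S(x_v)$ meets $S(u_v)$. Then $c_{\vec{u}}(z(\vec{x})) = 0$ exactly when there is a hit $v \leq M$ and also a hit $v > M$. By Lemma 2(ii), the probability $\eta_{\vec{u}}$ under $P$ that $c_{\vec{u}}(z(\vec{x})) = 1$ satisfies

$$(1) \quad \eta_{\vec{u}} \leq 2(1-\rho\beta)^M \leq 2e^{-\lambda}.$$

Let $\sigma_v = 1$ for $v \leq M$ and $\sigma_v = -1$ for $v > M$. Define

$$L^+_{\vec{u}}(\vec{x}) = \frac{1}{2}\prod_v \big(1 - \sigma_v\Psi(x_v,u_v)\big) + \frac{1}{2}\prod_v \big(1 + \sigma_v\Psi(x_v,u_v)\big),$$

$$L^-_{\vec{u}}(\vec{x}) = \frac{1 - c_{\vec{u}}(z(\vec{x}))}{1-\eta_{\vec{u}}}.$$

**Lemma 3** *Both $L^+_{\vec{u}}$ and $L^-_{\vec{u}}$ are probability densities with respect to $P$. The first is supported on positive examples of $c_{\vec{u}}$, and the second on negative examples.*

**Proof:** The claims for $L^-_{\vec{u}}$ are clear. In each of the two products defining $L^+_{\vec{u}}$, the factors are independent and nonnegative, and they have mean $1$ by Lemma 2(ii). By Lemma 2(i), a hit $v \leq M$ makes the first product zero, and a hit $v > M$ makes the second zero. A negative example has hits of both kinds. $\square$

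Let $D_{\vec{u}}$ be the following distribution on examples.

- With probability $4\epsilon$, output $(z(\vec{x}),1)$, where $\vec{x}$ has density $L^+_{\vec{u}}$.
- With probability $4\epsilon$, output $(z(\vec{x}),0)$, where $\vec{x}$ has density $L^-_{\vec{u}}$.
- With probability $1-8\epsilon$, output the all-zero point with label $0$.

The heavy point in the last case is the device used in [EHKV89] to obtain the factor $1/\epsilon$. By Lemma 3, every label agrees with $c_{\vec{u}}$.

Define the reference distribution $D_0$ in the same way, but with $\vec{x}$ drawn from $P$ in both of the first two cases. In those cases the label is independent of the point, so

$$(2) \quad \text{every hypothesis has error at least } 4\epsilon \text{ under } D_0.$$

We let each example also reveal which case produced it and, in the first two cases, the vector $\vec{x}$. This can only help the learner. The density $L_{\vec{u}}$ of $D_{\vec{u}}$ with respect to $D_0$ then equals $L^+_{\vec{u}}$, $L^-_{\vec{u}}$ and $1$ in the three cases. Put

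$$\chi(\vec{u},\vec{u}') = \mathbf{E}_{D_0}\big((L_{\vec{u}}-1)(L_{\vec{u}'}-1)\big),$$

and set

$$V = 2\lambda^2\, 2^{-65N-2N/3}, \qquad t = 2\lceil 2^{N/100} \rceil, \qquad \theta = 16\epsilon t V.$$

Since $n < 2^{65N+66}$, we have

$$(3) \quad t \geq n^{1/6500} \qquad \text{and} \qquad \frac{n^{1.01}}{\epsilon}\,\theta = O(N^2\, 2^{-N/150}) = o(1).$$

**Lemma 4** *For $n$ sufficiently large, $\mathbf{E}_{\vec{u},\vec{u}'}(\chi^t) \leq \theta^t$.*

**Proof:** Write $\chi = 4\epsilon(\chi^+ + \chi^-)$, where $\chi^{\pm} = \mathbf{E}_P((L^{\pm}_{\vec{u}}-1)(L^{\pm}_{\vec{u}'}-1))$. The mean square of $L^-_{\vec{u}}-1$ is $\eta_{\vec{u}}/(1-\eta_{\vec{u}})$. So (1) and the Cauchy-Schwarz inequality give

$$(4) \quad |\chi^-| \leq 4e^{-\lambda} \leq V.$$

To treat $\chi^+$, put $y_v = \rho\,\kappa(u_v,u'_v)$ and $Y = \sum_v y_v$. The $x_v$ are independent and $\Psi(\cdot,u)$ has mean zero, so

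$$\chi^+ = \frac{1}{2}\prod_v (1+y_v) + \frac{1}{2}\prod_v (1-y_v) - 1 = \sum_{J \neq \emptyset,\ |J| \text{ even}}\ \prod_{v \in J} y_v.$$

As a power series in the $y_v$, this has nonnegative coefficients. Each is at most the corresponding coefficient of $\cosh Y - 1$. The same comparison therefore holds between the $t$th powers.

Every monomial in the $y_v$ has nonnegative expectation. Indeed the $y_v$ are independent, and for each $j \geq 1$,

$$\mathbf{E}_{u,u'}(\kappa(u,u')^j) = \mathbf{E}_{w_1,\ldots,w_j \in W}\Big(\Big(\mathbf{E}_u \prod_{i=1}^{j} \Psi(w_i,u)\Big)^2\Big) \geq 0.$$

Since the $y_v$ are bounded, we may take expectations term by term to obtain

$$(5) \quad \mathbf{E}((\chi^+)^t) \leq \mathbf{E}((\cosh Y - 1)^t).$$

By Lemma 2(ii) and the symmetry of $\Psi$, each $y_v$ has mean zero. By Lemma 2(iii),

$$\sum_v \mathbf{E}(y_v^2) \leq 2M\rho^2\beta^2\, 2^{-32N-2N/3} = V \qquad \text{and} \qquad y_v^2 \leq \rho^2\beta^2\, 2^{N/4} \leq 2^{-N/12}\,V.$$

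Let $s = (tV)^{-1/2}$. For large $N$ we have $s \geq 1$ and $t \leq 2^{N/12}$, and the latter gives $|tsy_v| \leq 1$. From $e^r \leq 1 + r + r^2$ for $|r| \leq 1$, we get

$$\mathbf{E}(e^{\pm tsY}) \leq e^{t^2s^2V} = e^t.$$

Comparing power series shows that $\cosh Y - 1 \leq s^{-2}\cosh(sY)$. Convexity gives $(\cosh r)^t \leq \cosh(tr)$. Hence

$$(6) \quad \mathbf{E}((\cosh Y - 1)^t) \leq s^{-2t}\,\mathbf{E}(\cosh(tsY)) \leq (etV)^t.$$

As $t$ is even, Minkowski's inequality with (4), (5) and (6) yields

$$\mathbf{E}(\chi^t)^{1/t} \leq 4\epsilon(etV + V) \leq \theta. \qquad \square$$

An answer that is legal at one sample size is legal at all smaller ones, so we may take $m = n^{1.01}/\epsilon$. Say that a query $\phi$ *exposes* the key $\vec{u}$ if $\mathbf{E}_{D_0}(\phi)$ is not a legal answer under $D_{\vec{u}}$.

**Lemma 5** *For $n$ sufficiently large, any query exposes at most a fraction $2^{1-t}$ of the keys.*

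**Proof:** Let $p_0$ and $\nu$ be the mean and variance of $\phi$ under $D_0$. Suppose that $\vec{u}$ is exposed, and put $p = \mathbf{E}_{D_{\vec{u}}}(\phi)$ and $\Delta = |p - p_0|$. Then $\Delta > 1/m$ and $m\Delta^2 > p(1-p)$, so

$$\nu \leq p_0(1-p_0) \leq p(1-p) + \Delta \leq 2m\Delta^2.$$

Also $\nu > 0$, since $p - p_0 = \mathbf{E}_{D_0}((\phi-p_0)(L_{\vec{u}}-1))$ is nonzero.

Let $B$ be the set of exposed keys with $p > p_0$, and suppose it contains a fraction $\alpha > 0$ of all keys. Averaging over $B$ and applying the Cauchy-Schwarz inequality gives

$$\sqrt{\frac{\nu}{2m}} \leq \mathbf{E}_{D_0}\big((\phi-p_0)\,\mathbf{E}_{\vec{u} \in B}(L_{\vec{u}}-1)\big) \leq \sqrt{\nu\,\mathbf{E}_{\vec{u},\vec{u}' \in B}(\chi)}.$$

Thus $\chi$ has mean at least $\frac{1}{2m}$ on $B \times B$. Since $t$ is even, Jensen's inequality and Lemma 4 give $\alpha^2(2m)^{-t} \leq \theta^t$. By (3) we have $2m\theta \leq \frac{1}{4}$ for large $n$, so $\alpha \leq 2^{-t}$. The same argument applies to the exposed keys with $p < p_0$. $\square$

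To finish the proof, consider the oracle that answers $\mathbf{E}_{D_0}(\phi)$ whenever this is legal, and answers with the true mean otherwise. Fix the random bits of $A$. Run $A$ with the answers $\mathbf{E}_{D_0}(\phi)$, for at most $R = 2^{n^{1/7000}}$ queries. This fixes a list of queries and, if $A$ halts, a hypothesis $h$. Neither depends on the key. Append to the list the query that equals $1$ when $h(z) \neq b$, and $0$ otherwise.

Suppose that no query on the list exposes $\vec{u}$. Then the run on $D_{\vec{u}}$ is the one just described, and the only hypothesis it can produce is $h$. If $h$ had error at most $\epsilon$ under $D_{\vec{u}}$, then, since $m \geq 1/\epsilon$, every legal answer to the last query would be at most $2\epsilon$. This contradicts (2).

By Lemma 5, $A$ therefore succeeds on at most a fraction $(R+1)2^{1-t}$ of the keys. This fraction is $o(1)$ by (3). Averaging over the random bits, we find a key on which the probability of success is $o(1)$. $\square$

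For $\epsilon = \frac{1}{8}$ there is no heavy point, and every hypothesis has error exactly $\frac{1}{2}$ under $D_0$. The same proof then rules out error below $\frac{1}{2} - n^{-1/2}$.

We turn to the second model. By (2), any learner can be used to distinguish $D_{\vec{u}}$ from $D_0$, by checking its hypothesis on $O(1/\epsilon)$ further examples. In particular, exhaustive search distinguishes them with $O(n/\epsilon)$ examples. Tests of low degree cannot do so with far more.

**Theorem 6** *Let $0 < \epsilon \leq \frac{1}{8}$ and $m \leq n^{1.01}/\epsilon$. Every test $\Phi$ of degree $d \leq n^{1/7000}$ on $m$ examples satisfies*

$$\left|\mathbf{E}_{\vec{u}}\,\mathbf{E}_{D_{\vec{u}}^m}(\Phi) - \mathbf{E}_{D_0^m}(\Phi)\right| \leq o(1)\sqrt{\mathbf{Var}_{D_0^m}(\Phi)}.$$

**Proof:** Denote the examples by $\xi_1,\ldots,\xi_m$. For a random key, their joint density with respect to $D_0^m$ is $\sum_J H_J$, where $J$ ranges over the subsets of $\{1,\ldots,m\}$ and

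$$H_J = \mathbf{E}_{\vec{u}} \prod_{i \in J} (L_{\vec{u}}(\xi_i) - 1).$$

For each $i \in J$, the function $H_J$ has mean zero in $\xi_i$. So the $H_J$ are mutually orthogonal under $D_0^m$, and $H_J$ is orthogonal to $\Phi$ when $|J| > d$. The difference in the theorem is therefore the inner product of $\Phi - \mathbf{E}_{D_0^m}(\Phi)$ with $H = \sum_{1 \leq |J| \leq d} H_J$.

The mean square of $H_J$ is $\mathbf{E}(\chi^{|J|})$. By Lemma 4 and Hölder's inequality, this is at most $\theta^{|J|}$ for $|J| \leq t$. By (3) we have $d \leq t$, and

$$\mathbf{E}_{D_0^m}(H^2) \leq \sum_{j=1}^{d} \binom{m}{j}\theta^j \leq e^{m\theta} - 1 = o(1).$$

The theorem follows by the Cauchy-Schwarz inequality. $\square$

The steps from Lemma 4 to the two theorems use known methods. Lemma 5 is the average-correlation argument of [FGRVX17], which descends from [BFJKMR94]. The use of one moment bound for both models follows [BBHLS21], and the comparison with $\cosh$ is the usual calculation for a symmetric mixture of two product distributions. The new ingredients are the set system of Lemma 2 and its use in Lemma 3.

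## 4 Applications

We first record two upper bounds, to show what the statistical model allows. They are the elimination algorithm of [V84] [PV88] and exhaustive search, restated in terms of queries.

**Theorem 7** *Fix $k \geq 1$.*

*(i) $k$-term DNF is learnable with at most $(2n)^k$ queries and sample size $3(2n)^k/\epsilon$.*

*(ii) $k$-term DNF is learnable with $2^{O(n)}$ queries and sample size $3/\epsilon$.*

**Proof:** A query of mean zero receives an answer of at most $1/m$. Conversely, if the answer is at most $1/m$, then the mean $p$ satisfies $mp - 1 \leq \max(1,\sqrt{mp})$, so $p \leq 3/m$.

For (i), the target is a conjunction of clauses with at most $k$ literals. For each such clause, ask for the probability of a positive example that falsifies it. Output the conjunction of the clauses whose answer is at most $1/m$. All clauses of the target are kept, so there are no errors on negative examples. Each clause kept adds at most $3/m$ to the error.

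For (ii), ask for the error of every formula, and output one whose answer is at most $1/m$. $\square$

All the queries in (ii) can be answered from one sample of $O(n/\epsilon)$ examples. The bound of Theorem 1 thus comes from the limit on the number of queries, and not from a lack of information.

**Monomials:** By Theorem 7(i), a single term is learned efficiently with sample size $O(n/\epsilon)$. This is the order of the lower bound of [EHKV89] on the number of examples.

**$k$-term DNF:** For fixed $k \geq 2$, this class $C$ has dimension $\Theta(n)$ and contains the targets of Theorem 1. Every efficient statistical algorithm for it therefore has sample size

$$\Omega\left(\frac{\mathrm{VCdim}(C)^{1.01}}{\epsilon}\right).$$

So efficient statistical learning with sample size $O(\mathrm{VCdim}(C)/\epsilon)$ is possible exactly when $k = 1$. Negating the labels gives the same result for $k$-clause CNF.

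**Unions of Two Axis-Parallel Rectangles:** On the Boolean cube, a term agrees with an axis-parallel rectangle. Theorems 1 and 6 therefore apply to unions of two rectangles in $n$-dimensional space, a class of dimension $O(n)$ [BEHW89]. A single rectangle is learnable in polynomial time from the optimal number of examples [H16].

**Unions and Intersections of Two Half-spaces:** A monotone term is also a half-space with weights in $\{0,1\}$. Both theorems therefore apply to unions of two half-spaces and, after negating the labels, to intersections of two. These classes again have dimension $O(n)$.

## 5 Open Problems

What is the least exponent of $n$ in the sample size of an efficient statistical algorithm for 2-term DNF? Theorems 1 and 7 place it between $1.01$ and $2$. The lower bound comes from one finite configuration, and a better configuration in Lemma 2 would raise it.

Can a superlinear bound for two terms be proved for all polynomial-time algorithms, under a standard assumption such as the hardness of planted clique or of sparse noisy parity?

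How does the exponent grow with $k$? Encoding parities gives growth of order $\log k$, while Theorem 7 gives the upper bound $k$.

## 6 Appendix

We show that large intersections are essential in Lemma 2. The statement allows different families of sets for the examples and for the keys.

**Theorem 8** *Let $x$ and $u$ be independent random variables with finite ranges, and let $S(x)$ and $S'(u)$ be subsets of $\Omega$. Suppose that the two sets meet with probability at least $\beta > 0$, and never have more than $r$ elements in common. If $\Psi(x,u) = 1$ whenever they meet, then $\kappa(u,u') = \mathbf{E}_x(\Psi(x,u)\Psi(x,u'))$ satisfies*

$$\mathbf{E}(\kappa^2) \geq \frac{\beta^2}{r^2|\Omega|}.$$

**Proof:** Let $I(x,u) = |S(x) \cap S'(u)|$. Regard $I$ and $\Psi$ as kernels of operators, and write $\|\cdot\|_p$ for the $\ell_p$ norm of the singular values. Then $\|\Psi\|_4^4 = \mathbf{E}(\kappa^2)$, and $\|I\|_2^2 = \mathbf{E}(I^2) \leq r\,\mathbf{E}(I)$.

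The rank of $I$ is at most $|\Omega|$, and $\Psi = 1$ wherever $I \neq 0$. By Hölder's inequality,

$$\mathbf{E}(I) = \mathbf{E}(I\Psi) \leq \|\Psi\|_4\,\|I\|_{4/3} \leq \|\Psi\|_4\,|\Omega|^{1/4}\,\|I\|_2.$$

Taking fourth powers gives $\mathbf{E}(I)^2 \leq r^2|\Omega|\,\mathbf{E}(\kappa^2)$. Finally, $\mathbf{E}(I) \geq \beta$. $\square$

## 7 References

[BKST25] Blanc, G., C. Koch, C. Strassle, L.-Y. Tan, "Computational-statistical tradeoffs from NP-hardness", arXiv:2507.13222, 2025.

[BFJKMR94] Blum, A., M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich, "Weakly learning DNF and characterizing statistical query learning using Fourier analysis", *26th ACM Symposium on Theory of Computing*, 1994.

[BEHW89] Blumer, A., A. Ehrenfeucht, D. Haussler, M. Warmuth, "Learnability and the Vapnik-Chervonenkis dimension", *JACM*, 36(4), 1989.

[BBHLS21] Brennan, M., G. Bresler, S. Hopkins, J. Li, T. Schramm, "Statistical query algorithms and low-degree tests are almost equivalent", *Conference on Learning Theory*, 2021.

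[DLS13] Daniely, A., N. Linial, S. Shalev-Shwartz, "More data speeds up training time in learning halfspaces over sparse vectors", *Neural Information Processing Systems*, 2013.

[DS16] Daniely, A., S. Shalev-Shwartz, "Complexity theoretic limitations on learning DNF's", *Conference on Learning Theory*, 2016.

[DV21] Daniely, A., G. Vardi, "From local pseudorandom generators to hardness of learning", *Conference on Learning Theory*, 2021.

[DGR99] Decatur, S., O. Goldreich, D. Ron, "Computational sample complexity", *SIAM Journal on Computing*, 29(3), 1999.

[EHKV89] Ehrenfeucht, A., D. Haussler, M. Kearns, L. Valiant, "A general lower bound on the number of examples needed for learning", *Information and Computation*, 82(3), 1989.

[FGRVX17] Feldman, V., E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao, "Statistical algorithms and a lower bound for detecting planted cliques", *JACM*, 64(2), 2017.

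[FPV15] Feldman, V., W. Perkins, S. Vempala, "On the complexity of random satisfiability problems with planted solutions", *47th ACM Symposium on Theory of Computing*, 2015.

[GS19] Ghoshal, S., R. Saket, "Hardness of learning DNFs using halfspaces", arXiv:1911.06358, 2019.

[H16] Hanneke, S., "The optimal sample complexity of PAC learning", *Journal of Machine Learning Research*, 17(38), 2016.

[H18] Hopkins, S., *Statistical Inference and the Sum of Squares Method*, Ph.D. thesis, Cornell University, 2018.

[JMSTV26] Joshi, N., R. Magen, N. Srebro, N. Tsilivis, G. Vardi, "Learning to think from multiple thinkers: how chain-of-thought heterogeneity affects efficient learnability", arXiv:2604.24737, 2026.

[K98] Kearns, M., "Efficient noise-tolerant learning from statistical queries", *JACM*, 45(6), 1998.

[L89] Littlestone, N., "From on-line to batch learning", *Second Workshop on Computational Learning Theory*, 1989.

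[PV88] Pitt, L., L.G. Valiant, "Computational limitations on learning from examples", *JACM*, 35(4), 1988.

[V84] Valiant, L.G., "A theory of the learnable", *Comm. ACM*, 27(11), 1984.
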